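# The Price of Not Levelling Down: Learning-Augmented Facility Location for Envy Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility placed outside the interval spanned by the agents is wasteful: moving it inward raises every utility and never increases the envy ratio. We ask whether strategyproof mechanisms with predictions need such waste, and how much. Without waste, the best robustness of a $(1+\varepsilon)$-consistent randomized mechanism is $(32/(27\varepsilon))^{1/3}$, up to an additive $3$, for all $\varepsilon\le 1/16$. Earlier mechanisms have robustness of order $1/\varepsilon$. Perfect consistency with bounded robustness is therefore impossible without waste, but any small allowance $w>0$ for expected waste permits it. The best robustness is then $(16/(27w))^{1/3}$, again up to an additive $3$. One mechanism attains both bounds, for every outcome of its lottery, and no lottery over deterministic strategyproof mechanisms attains either rate. With unrestricted waste, the best robustness under perfect consistency lies between $3$ and $3.21$.

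## 1 Introduction

A planner must place one facility on $[0,1]$ to serve agents who each want it nearby. An agent's utility is one minus her distance from the facility. The *envy ratio* of Ding et al. [5] measures the unfairness of a placement by dividing the largest utility by the smallest. It is minimized halfway between the two extreme agents. That rule can be manipulated, so one looks for *strategyproof* mechanisms that approximate it.

Aziz, Guo, Lam and Zhou [2] give the planner a prediction of the optimal location. A mechanism is judged by its approximation ratio when the prediction is correct (*consistency*) and when it is arbitrary (*robustness*). Their Bounding Interval Mechanism (BIM) is $(1+\varepsilon)$-consistent and $(1+1/\varepsilon)$-robust.

All the mechanisms in [2] ignore the reports, so they may put the facility on one side of every agent. For those mechanisms this waste serves no purpose. Projecting the outcome onto the interval spanned by the reports preserves strategyproofness, raises all utilities, and does not increase the envy ratio.

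For a mechanism that reads the reports, however, a wasteful placement can deter a lie. This suggests an incentive version of the *levelling-down* objection to egalitarianism [10]: **must a strategyproof mechanism sometimes make everyone worse off in order to keep them equal, and by how much?** We show that it must, and we determine the rate at which waste buys fairness.

### 1.1 Our Results

The *waste* of a mechanism is the largest expected distance between the facility and the interval spanned by the agents. Write
$$\Lambda(\delta)=\left(\frac{32}{27\,\delta}\right)^{1/3}.$$
The following hold for every number $n\ge2$ of agents, whenever the argument of $\Lambda$ lies in $(0,\frac1{16}]$.

1. The Ramp Mechanism is anonymous and strategyproof, has waste at most $w$, and is $(1+\varepsilon)$-consistent and $(\Lambda(\varepsilon+2w)+3)$-robust. Both ratios hold with probability one (Theorem 3.3). At consistency $1.01$ and zero waste, its robustness is below $8$, against $101$ for BIM.

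2. Every strategyproof $(1+\varepsilon)$-consistent mechanism with waste at most $w$ has robustness at least $\Lambda(\varepsilon+4w)$. The bound improves to $\Lambda(\varepsilon+2w)$ if consistency holds with probability one (Theorem 3.6). So our mechanism is optimal up to an additive $3$ in that class, and among all mechanisms when $w=0$ or $\varepsilon=0$. In the remaining case the leading terms differ by a factor of at most $2^{1/3}$.

3. Lotteries over deterministic strategyproof mechanisms have robustness $\Omega(1/(\varepsilon+w))$ (Theorem 4.1).

4. With unrestricted waste, every strategyproof $1$-consistent mechanism has robustness at least $3$. Among lotteries over deterministic strategyproof mechanisms, the optimum is exactly $(12+6\sqrt{15})/11\approx3.203$ (Theorem 4.2).

### 1.2 Related Work

**Envy in Facility Location.** Ding et al. [5] prove that $2$ is the best deterministic approximation of the envy ratio, and Aziz et al. [2] obtain $1.8944$ by randomizing. The closest precedent for useful waste is the work of Cai et al. [4] on additive envy, which uses rare placements outside the agents' interval. Gomes et al. [6] enlarge the output space for the maximum cost objective. Our mechanism borrows from the left-right-middle rule of Procaccia and Tennenholtz [11] the idea that probability placed on an extreme report deters exaggeration.

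**Facility Location with Predictions.** Agrawal et al. [1] introduced the rule that projects the prediction onto the agents' interval. For the maximum cost on a line, Balkanski et al. [3] show that mixing it with the left-right-middle rule gives the optimal trade-off. For the minimum utility, Walsh [12] truncates the prediction and studies similar mixtures, obtaining robustness of order $1/\varepsilon$. Corollary 3.7 improves this to the optimal order.

For the envy ratio, the randomized Bias-Aware Mechanism of [2] is $\frac74$-consistent and $\frac52$-robust in the worst case over predictions. Lower bounds for randomized mechanisms with predictions are left open there. The deterministic lower bound of [2] is proved for the phantom mechanisms of Moulin [9]. Distance-based preferences also admit discontinuous strategyproof rules [8], which we use in Section 4.2.

## 2 Preliminaries

There are $n\ge2$ agents with profile $\mathbf x\in[0,1]^n$. We write $a=\min_i x_i$, $b=\max_i x_i$ and $\operatorname{mid}(\mathbf x)=\frac{a+b}2$. A facility at $y$ gives agent $i$ utility $1-|y-x_i|$. A mechanism $f$ maps a profile and a prediction $p\in[0,1]$ to a distribution on $[0,1]$.

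**Definition 2.1 (Envy Ratio).** $\operatorname{ER}(y,\mathbf x)$ is the largest utility divided by the smallest. It equals $1$ if all agents coincide.

**Lemma 2.2** ([5, Lemma 1] and [2, Lemma 3.1])**.** *The location $\operatorname{mid}(\mathbf x)$ minimizes the envy ratio. For every $y$,*
$$\rho(y,\mathbf x):=\frac{\operatorname{ER}(y,\mathbf x)}{\operatorname{ER}(\operatorname{mid}(\mathbf x),\mathbf x)}\le \operatorname{ER}(y,(a,b)).$$

**Definition 2.3 (Strategyproofness).** A mechanism is *strategyproof* if no agent can ever reduce her expected distance by misreporting. It is *universally strategyproof* if, for each prediction, it is a report-independent lottery over deterministic strategyproof mechanisms.

**Definition 2.4 (Consistency and Robustness).** A mechanism is *$\beta$-robust* if $\mathbb E_{y\sim f(\mathbf x,p)}\,\rho(y,\mathbf x)\le\beta$ for all $\mathbf x$ and $p$. It is *$\gamma$-consistent* if this expectation is at most $\gamma$ whenever $p=\operatorname{mid}(\mathbf x)$. A guarantee holds *surely* if $\rho(y,\mathbf x)$ satisfies the bound with probability one.

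Since $\rho\ge1$, a $1$-consistent mechanism is surely $1$-consistent.

**Definition 2.5 (Waste).** A mechanism has *waste at most $w$* if $\mathbb E_{y\sim f(\mathbf x,p)}\operatorname{dist}(y,[a,b])\le w$ for all $\mathbf x$ and $p$.

The distance from $y$ to $[a,b]$ is the largest amount by which all utilities can be raised simultaneously. Zero waste is therefore the same as ex-post Pareto efficiency.

Let $\langle a,b\rangle$ be the profile with agents $1,\dots,n-1$ at $a$ and agent $n$ at $b$. Its optimal envy ratio is $1$. We write $\mathbb E_{\langle a,b\rangle}$ for expectation over the outcome at this profile, with the prediction fixed. Changing the first $n-1$ reports from $a$ to $0$ one at a time, as in [7], shows that every strategyproof mechanism satisfies
$$\mathbb E_{\langle a,b\rangle}|y-a|\le \mathbb E_{\langle 0,b\rangle}|y-a|.\tag{1}$$

## 3 Randomized Mechanisms with Bounded Waste

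Fix $\varepsilon,w\ge0$ with $0<\varepsilon+2w\le\frac1{16}$. By reflection we may assume $p\le\frac12$. Set
$$\lambda=\frac1{\Lambda(\varepsilon+2w)+3},\qquad \bar s=\varepsilon\left(\tfrac12-p\right).$$
We will always give every agent utility at least $\lambda$, while staying within $\bar s$ of a correct prediction.

The idea is easiest to see for $w=0$ and small $p$. A correct prediction implies $b\le2p$. Just past this threshold, we put probability about $\varepsilon/(2p)$ on the rightmost agent and leave the rest near $p$. Strategyproofness lets this probability grow linearly in $b$, reaching about $\varepsilon/(4p^2)$ at $b=\frac12$.

We then freeze the probability. As $b$ grows further, the cost that this outcome imposes on an exaggerating agent pays for moving the other outcome to about $p+\varepsilon/(8p^2)$. The minimum of this expression over $p$ is $1/\Lambda(\varepsilon)$. Waste gives the process a head start, by letting the rare outcome overshoot $b$.

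The next lemma, proved in Appendix A.1, supplies the constants. They do not depend on the reports.

**Lemma 3.1.** *Suppose $\bar s<p<\lambda$. There is $\tau\in(0,1]$ such that*
$$s=\tau\bar s,\qquad \omega=\tau w,\qquad c=p-s,\qquad \kappa=\frac{s+\omega}{(p+s)^2}$$
*satisfy $\kappa(\frac12-c)^2=\lambda-c+\omega$. Moreover,*
$$q_0=\frac{s}{p+s},\qquad q^*=\kappa\left(\tfrac12-c\right),\qquad b^*=\tfrac12+\frac{\omega}{q^*}$$
*satisfy $q_0,q^*\le\frac12$, $\;2p<\frac12\le b^*<1-\lambda$, and*
$$c+\frac{q^*}{1-q^*}(1-\lambda-b^*)=\lambda.\tag{2}$$

> **Mechanism 1: Ramp Mechanism**
>
> **Input:** extreme reports $a\le b$ and prediction $p\le\frac12$.
>
> **Base case.** If $p\ge\lambda$ or $p\le\bar s$, return the point of $[a,b]$ nearest to $\max\{p,\lambda\}$. Otherwise take the constants of Lemma 3.1 and let $A=\max\{a,c\}$.
>
> **Stage 1** ($b\le2p$). Return $\min\{b,A\}$ or $\min\{b,\,A+2q_0(2p-A)\}$, each with probability $\frac12$.
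>
> **Stage 2** ($2p<b\le b^*$). Let $\bar b=\min\{b,\frac12\}$, $\;q=\kappa(\bar b-c)$, and
> $$H=\max\left\{b,\ \bar b+\frac{\omega-(q-q_0)(A-c)}{q}\right\}.$$
> Return $H$ with probability $q$, and $A$ otherwise.
>
> **Stage 3** ($b>b^*$). Let $B=\min\{b,1-\lambda\}$. Return $\max\{a,B\}$ with probability $q^*$, and $\max\{a,\ c+\frac{q^*}{1-q^*}(B-b^*)\}$ otherwise.

Since $2p-c=p+s$, throughout Stage 2 we have
$$q_0+\frac{\omega}{p+s}=\kappa(2p-c)\le q\le q^*\le\tfrac12.\tag{3}$$

Let $G(a,b;t)$ be the expected distance from $t$ to the output. The following lemma, proved in Appendix A.2, is the key to strategyproofness.

**Lemma 3.2.** *For every $t\in[0,1]$, $G(a,b;t)$ does not decrease when one of $a,b$ moves away from $t$ and the other stays fixed.*

**Theorem 3.3.** *The Ramp Mechanism is anonymous and strategyproof, and has waste at most $w$. It is surely $(1+\varepsilon)$-consistent and surely $(\Lambda(\varepsilon+2w)+3)$-robust.*

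*Proof.* Anonymity is immediate.

**(Strategyproofness).** Suppose an agent at $t$ reports a larger value. This can increase $b$, which is at least $t$. It can increase $a$ only if $a=t$. Applying Lemma 3.2 first to $b$ and then to $a$ shows that she does not gain. Smaller reports are symmetric.

**(Waste).** Every outcome other than $H$ lies in $[a,b]$; for Stage 3 this uses (2) and $\lambda<b$. By (3), $b\le H\le b+\omega/q$. So the waste is at most $\omega\le w$.

**(Consistency).** Let $p=\frac{a+b}2$, so that $[a,b]\subseteq[0,2p]$. If $p\ge\lambda$, the output is $p$. Otherwise we claim that every outcome $y$ lies in $[a,b]$ and satisfies $|y-p|\le\bar s$. This is clear if $p\le\bar s$. In the remaining case Stage 1 applies. If $a\le c$, the two outcomes are $p-s$ and $p+s$. If $a>c$, then $[a,b]\subseteq[p-s,p+s]$. This proves the claim.

The two extreme agents thus have utilities of at least $1-2p$, which differ by $2|y-p|\le\varepsilon(1-2p)$. Lemma 2.2 gives $\rho(y,\mathbf x)\le1+\varepsilon$.

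**(Robustness).** It suffices to show that all utilities are at least $\lambda$. In the base case, and in Stage 3 with $b\ge1-\lambda$, each outcome is the projection onto $[a,b]$ of a point of $[\lambda,1-\lambda]$, by (2). It is therefore within $1-\lambda$ of every agent.

In all other cases, the agents and the outcomes lie in $[0,1-\lambda]$. Only $H$ needs checking. The function $x\mapsto x+\frac{\omega}{\kappa(x-c)}$ is nondecreasing for $x\ge2p$, because $\kappa(x-c)^2\ge s+\omega$ there. Its value at $\frac12$ is $b^*$. Hence $H\le b^*<1-\lambda$. ∎

We next show that the mechanism is essentially optimal. Fix any strategyproof, $(1+\varepsilon)$-consistent mechanism with waste at most $w$, and a prediction $p\in(0,\frac14]$.

**Lemma 3.4.** *We have $\mathbb E_{\langle p,2p\rangle}|y-p|\le\frac\varepsilon2+w$. If consistency holds surely and $\varepsilon<2p$, the bound improves to $\frac\varepsilon2$.*

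*Proof.* The prediction is correct at $\langle0,2p\rangle$. There the two utilities differ by $2\min\{|y-p|,p\}$, so $\rho\ge1+2\min\{|y-p|,p\}$. Also,
$$|y-p|=\min\{|y-p|,p\}+\operatorname{dist}(y,[0,2p]).$$
Hence $\mathbb E_{\langle0,2p\rangle}|y-p|\le\frac\varepsilon2+w$. Under the additional hypotheses, $|y-p|\le\frac\varepsilon2$ with probability one. Now apply (1). ∎

For $0<d\le1-p$, define
$$\Phi(d)=w+d-\mathbb E_{\langle p,p+d\rangle}|y-(p+d)|.$$
Apart from the term $w$, this is what agent $n$ gains compared with a facility at $p$. It can grow at most quadratically.

**Lemma 3.5.** *If $d\le d'$, then $\Phi(d')\le(d'/d)^2\,\Phi(d)$.*

*Proof.* Let $g(t)=\mathbb E_{\langle p,p+d'\rangle}|y-t|$ and $r=d/d'$. The waste bound gives $g(p)+g(p+d')\le d'+2w$. Since $g(p+d')=w+d'-\Phi(d')$, we get $g(p)\le w+\Phi(d')$. By strategyproofness for agent $n$ at $p+d$, and by convexity of $g$,
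$$w+d-\Phi(d)\le g(p+d)\le(1-r)g(p)+r\,g(p+d')\le w+d-(2r-1)\Phi(d').$$
Thus $\Phi(d)\ge(2r-1)\Phi(d')$. Apply this along a geometric progression from $d$ to $d'$ with $k$ steps, where $k$ is large enough that $2r^{1/k}>1$. We obtain $\Phi(d)\ge(2r^{1/k}-1)^k\,\Phi(d')$, and the coefficient tends to $r^2$ as $k\to\infty$. ∎

**Theorem 3.6 (Optimality).** *Let $f$ be strategyproof and $(1+\varepsilon)$-consistent, with waste at most $w$. Let $\delta=\varepsilon+2w$ if consistency holds surely, and $\delta=\varepsilon+4w$ otherwise. If $0<\delta\le\frac1{16}$, then $f$ has robustness at least $\Lambda(\delta)$.*

*Proof.* Take $p=(\delta/4)^{1/3}\le\frac14$, so that $\Lambda(\delta)=\frac2{3p}$ and $\varepsilon<2p$. By the triangle inequality and Lemma 3.4,
$$\Phi(p)\le w+\mathbb E_{\langle p,2p\rangle}|y-p|\le\frac\delta2=2p^3.$$
Let $d=\frac{1-p}2\ge p$. Lemma 3.5 gives $\Phi(d)\le p(1-p)^2/2\le p/(2+3p)$.

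The profile $\langle p,1\rangle$ has midpoint $\mu=p+d$, and its smallest utility is $v=\mu-|y-\mu|$. Agent $n$ at $\mu$ must not gain by reporting $1$, so $\mathbb E_{\langle p,1\rangle}|y-\mu|\ge d-\Phi(d)$. Therefore
$$\mathbb E\,v\le p+\Phi(d)\le z:=\frac{3p(1+p)}{2+3p}.\tag{4}$$

On this profile the envy ratio equals $\psi(v)=\frac{1+p}v-1$ if $v\ge p$, and $1+\frac{1-p}v$ if $v<p$. Let $T$ be the tangent to the convex function $\psi$ at $z$. We claim that the envy ratio is always at least $T(v)$.

For $v\ge p$ this follows from convexity. The second branch agrees with $\psi$ at $p$, and its slope on $(0,p)$ is at most $-(1-p)/p^2$. This is at most the slope $-(1+p)/z^2$ of $T$, because $9(1-p^2)\ge(2+3p)^2$ for $p\le\frac14$. The claim follows.

Since $T$ is affine and decreasing, (4) shows that the expected envy ratio is at least $T(z)=\frac2{3p}$. ∎

Taking $w=0$ and letting $\varepsilon\to0$ shows that **no Pareto-efficient strategyproof mechanism is $1$-consistent with bounded robustness**. The proof uses consistency only at $\langle0,2p\rangle$, so predicting the entire profile would not help.

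**The Minimum Utility Objective.** Following [12], one can instead measure the optimal minimum utility divided by the expected minimum utility. Here our bounds match for all combinations of $\varepsilon$ and $w$.

**Corollary 3.7.** *Let $0<\varepsilon+2w\le\frac1{16}$ and $\Lambda=\Lambda(\varepsilon+2w)$. For the minimum utility, the best robustness of a strategyproof $(1+\frac\varepsilon2)$-consistent mechanism with waste at most $w$ lies in $[\frac{\Lambda+1}2,\frac{\Lambda+4}2]$.*

*Proof.* At $\langle0,2p\rangle$ the minimum utility is $1-p-|y-p|$, so consistency gives $\mathbb E|y-p|\le\frac\varepsilon2$. Hence (4) holds with $\delta=\varepsilon+2w$, and the robustness is at least $\mu/z=\frac{\Lambda+1}2$.

With a correct prediction, the Ramp Mechanism loses at most $\bar s$ and keeps a minimum utility of at least $1-2p$. So it is $(1+\frac\varepsilon2)$-consistent. On every input, it puts probability at least $\frac12$ on some point of $[a,b]$, whose minimum utility we call $v_0\ge\lambda$. The optimum is $1-\frac{b-a}2\le\frac{1+v_0}2$, and the mechanism obtains at least $\frac{v_0+\lambda}2$. The ratio is at most $\frac{1+\lambda}{2\lambda}=\frac{\Lambda+4}2$. ∎

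## 4 Universally Strategyproof Mechanisms

### 4.1 Mechanisms with Bounded Waste

The mechanisms of [2] and their projections are universally strategyproof. No mechanism of this kind achieves the cube-root rate.

**Theorem 4.1.** *Let $\varepsilon+w>0$. A universally strategyproof, $(1+\varepsilon)$-consistent mechanism with waste at most $w$ has robustness at least $\frac1{8(\varepsilon+27w)}$.*

The proof, in Appendix B.1, shows that a deterministic rule that follows the prediction at $\langle p,2p\rangle$ can leave it only by a wasteful jump.

### 4.2 Mechanisms with Unrestricted Waste

When waste is free, such jumps become useful. For $z>p$, let $S_z$ return $z$ if $b>\frac{p+z}2$, and $p$ otherwise. It selects $z$ exactly when some agent strictly prefers $z$ to $p$, so it is strategyproof. If $z\ge3p$, it follows every correct prediction.

> **Mechanism 2: Random Switch Mechanism** (for $p\le\frac12$; reflect otherwise)
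>
> If $p\ge\frac13$, return $p$. If $p\le\frac29$, run $S_{2/3}$.
>
> Otherwise run $S_{3p}$ with probability $\pi=\frac{(1-2p)(1-3p)}{1-5p+9p^2}$, and return $p$ with the remaining probability.

**Theorem 4.2.** *Mechanism 2 is universally strategyproof, $1$-consistent and $\beta_0$-robust, where $\beta_0=\frac{12+6\sqrt{15}}{11}$. No universally strategyproof $1$-consistent mechanism has smaller robustness. No strategyproof $1$-consistent mechanism has robustness below $3$.*

The proof is in Appendix B.2.

## 5 Conclusion and Discussion

Waste never improves the envy ratio of an outcome, yet a strategyproof mechanism cannot be perfectly consistent and robust without it. Very little is needed: expected waste $0.005$ already gives $1$-consistency with robustness below $8$.

Two gaps remain besides the additive constant. When $\varepsilon$ and $w$ are both positive and consistency holds only in expectation, we determine the leading term for the envy ratio only within a factor of $2^{1/3}$. With unrestricted waste, we do not know where in $[3,\beta_0]$ the optimum over all strategyproof $1$-consistent mechanisms lies.

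## A Omitted Proofs for Section 3

### A.1 Proof of Lemma 3.1

Write $\sigma=\frac\varepsilon2+w=2h^3$ and $D=1+\frac92h$. Then $h\le\frac14$ and $\lambda=\frac{3h}{2D}\le\frac3{17}$. We first show that
$$\sigma(1-2\lambda)(1-4\lambda)\ge\tfrac{16}{27}(\lambda+\sigma)^3.\tag{5}$$
After substitution, this reads $D(1-\frac94h^2)\ge(1+\frac43h^2D)^3$. Since $hD\le\frac{17}{32}$, the left side is at least $1+3h$, and the right side is at most $(1+\frac34h)^3\le1+3h$.

For $\tau\in[0,1]$, define
$$Z(\tau)=c-\omega+\kappa\left(\tfrac12-c\right)^2=p+\frac{(s+\omega)(1+4s)(1-4p)}{4(p+s)^2}.$$
Then $Z(0)=p<\lambda$. At $\tau=1$ we have $s\le\sigma$ and $s+\omega\ge\sigma(1-2p)$. Using $p<\lambda$ and (5),
$$Z(1)\ge p+\frac{4(\lambda+\sigma)^3}{27(p+\sigma)^2}\ge\lambda.$$
The last step is the inequality $X^2(K-X)\le\frac4{27}K^3$, with $X=p+\sigma$ and $K=\lambda+\sigma$. By continuity, $Z(\tau)=\lambda$ for some $\tau\in(0,1]$. In particular $\kappa>0$.

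We have $q_0\le\frac12$ because $s<p$. Since $\lambda+\omega\le\frac3{17}+\frac1{32}<\frac14$, we also have $q^*=\frac{\lambda+\omega-c}{1/2-c}\le\frac12$ and $2p<\frac12$. Finally,
$$q^*(1-\lambda-b^*)=q^*\left(\tfrac12-c\right)-\omega-q^*(\lambda-c)=(1-q^*)(\lambda-c)>0,$$
which gives (2) and $b^*<1-\lambda$. ∎

### A.2 Proof of Lemma 3.2

Suppose an endpoint moves away from $t$ at unit speed while the probabilities stay fixed. The expected distance from $t$ does not decrease in either of these situations:

- **(F1)** Each outcome moves only while it coincides with the moving endpoint.
- **(F2)** One outcome, of probability $\theta$, coincides with the moving endpoint, and the other moves at speed at most $\theta/(1-\theta)$.

The base case satisfies (F1). We now consider the three stages.

**Moving $a$.** The stage and the probabilities do not change. Stage 3 satisfies (F1). In Stages 1 and 2, nothing changes while $a\le c$. For $a\ge c$, an outcome of probability at least $\frac12$ equals $a$. The other outcome moves at speed at most $1-2q_0\le1$ in Stage 1, and at most $(q-q_0)/q\le1$ in Stage 2. So (F2) applies.

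**Moving $b$.** Fix $a$, and hence $A$. There are three cases.

**Case (1): ranges with fixed probabilities.** Stage 1 satisfies (F1), as does Stage 2 for $b\in[\frac12,b^*]$. At $b=b^*$, Stages 2 and 3 both give $b^*$ with probability $q^*$ and $A$ otherwise. Stage 3 satisfies (F2) for $b\le1-\lambda$, and is constant afterwards.

**Case (2): $2p<b\le\frac12$.** Here $q=\kappa(b-c)$ and $A\le b$. Let
$$W=q(H-b)=\max\{0,\ \omega-(q-q_0)(A-c)\}.$$
The mean outcome is $m=A+q(b-A)+W$. All these quantities, and $G$, are continuous and piecewise smooth in $b$. We have $W'=-\kappa(A-c)$ where $W>0$, and $W'=0$ elsewhere. Hence
$$m'=2\kappa(b-A)+\kappa(A-c)+W'\ge0.$$

- If $t\le A$, then $t\le b$, and $G=m-t$ is nondecreasing in $b$.
- If $t\ge H$, then $t\ge b$, and $G=t-m$ is nonincreasing in $b$.
- If $A<t<H$, then $G=t-A+q(b+A-2t)+W$, so
$$G'=2\kappa(b-t)+\kappa(A-c)+W'.$$
Where $W>0$, this equals $2\kappa(b-t)$. Where $W=0$, we have $t<H=b$ and $G'\ge0$.

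In each case $G$ moves in the required direction.

**Case (3): the transition at $b=2p$.** Here $A\le2p$. Let $G_-(t)$ be the value at $b=2p$, and $G_+(t)$ the limit as $b\downarrow2p$. We need $G_+\ge G_-$ for $t\le2p$, and $G_+\le G_-$ for $t\ge2p$.

The lottery defining $G_-$ is supported on $[A,2p]$ and has mean $A+q_0(2p-A)$. For the limiting lottery, $q=q_0+\frac\omega{p+s}$, and so $W=(q-q_0)(2p-A)$. Thus
$$G_+(2p)=(1-q)(2p-A)+W=(1-q_0)(2p-A)=G_-(2p).$$

For $t\le A$, the difference $G_+-G_-$ equals the difference of the means, which is $2W\ge0$. On $[A,2p]$, $G_+$ is affine and $G_-$ is convex. Their difference is therefore concave and nonnegative at both ends, hence nonnegative throughout. For $t\ge2p$, $G_-$ has slope $1$ and $G_+$ is $1$-Lipschitz, so $G_+\le G_-$. ∎

## B Omitted Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $p=2(\varepsilon+27w)$. We must show that the robustness is at least $\frac1{4p}$, so we may assume $p\le\frac14$. Use $p$ as the prediction and draw a deterministic mechanism from the lottery. Let $y(b)$ be its output at $\langle p,b\rangle$, and let $R$ be the range of $y(\cdot)$. By strategyproofness, $y(b)$ is a point of $R$ nearest to $b$.

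By Lemma 3.4 and Markov's inequality, $|y(2p)-p|\ge\frac p2$ has probability at most $(\varepsilon+2w)/p$.

Now consider the event that $|y(2p)-p|<\frac p2$ and $y(1)\ge2p$. On this event $R$ misses $[\frac32p,\frac52p]$, so $z=\inf(R\cap[2p,1])\ge\frac52p$. Every point of $R$ below $z$ is less than $\frac32p\le\frac35z$. Hence $y(b)\ge z$ for all $b\in(\frac45z,z)$, and
$$\int_{2p}^1\frac{\max\{y(b)-b,0\}}{b^2}\,db\ \ge\ \frac1{z^2}\int_{4z/5}^z(z-b)\,db=\frac1{50}.$$
The waste bound shows that the left side has expectation at most $w/(2p)$. So this event has probability at most $25w/p$.

Altogether, $\Pr[y(1)\ge2p]\le(\varepsilon+27w)/p=\frac12$. When $y(1)<2p$, the envy ratio at $\langle p,1\rangle$ is at least $\frac{1-p}{2p}\ge1$. Its expectation is therefore at least $\frac{1-p}{4p}+\frac12\ge\frac1{4p}$. ∎

### B.2 Proof of Theorem 4.2

Universal strategyproofness and $1$-consistency follow from the properties of $S_z$ noted in Section 4.2.

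**(Robustness).** The envy ratio is at most $3$ whenever the facility lies in $[\frac13,\frac23]$, or the facility and all agents lie in $[0,\frac23]$. This leaves only the case $\frac29<p<\frac13$ and $b>2p$. By Lemma 2.2, it suffices to bound
$$E(a,b)=(1-\pi)\operatorname{ER}(p,(a,b))+\pi\operatorname{ER}(3p,(a,b))$$
over $[0,1]^2$. On each of $[0,p]$, $[p,3p]$ and $[3p,1]$, an agent's utilities are positive and affine in her location. So $E$ is convex in each argument on these intervals, and its maximum is attained at a pair from $\{0,p,3p,1\}$.

Let $Q=1-5p+9p^2$, so that $1-\pi=3p^2/Q$. The six pairs give the following values.

| $(a,b)$ | ER at $p$ | ER at $3p$ | $E(a,b)$ |
|---|---|---|---|
| $(0,1)$ | $\frac{1-p}p$ | $\frac{3p}{1-3p}$ | $3p(2-3p)/Q$ |
| $(p,1)$ | $\frac1p$ | $\frac{3p}{1-2p}$ | $3p(2-3p)/Q$ |
| $(0,p)$ | $\frac1{1-p}$ | $\frac{1-2p}{1-3p}$ | at most $E(0,1)$ |
| $(p,3p)$ | $\frac1{1-2p}$ | $\frac1{1-2p}$ | at most $3$ |
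| $(3p,1)$ | $\frac{1-2p}p$ | $\frac1{3p}$ | at most $\frac52$ |
| $(0,3p)$ | $\frac{1-p}{1-2p}\le2$ | $\frac1{1-3p}$ | at most $(1-2p+6p^2)/Q$ |

The last entry is below $\frac{16}5<\beta_0$, since $114p^2-70p+11>0$. For the first two entries,
$$\beta_0Q-3p(2-3p)=9(\beta_0+1)p^2-(5\beta_0+6)p+\beta_0.$$
The discriminant is $36+24\beta_0-11\beta_0^2=0$. Hence $E\le\beta_0$, with equality in the first two rows at $p_0=\frac{5\beta_0+6}{18(\beta_0+1)}\approx0.291$.

**(Lower bound for universally strategyproof mechanisms).** Take $p=p_0$. Almost every deterministic mechanism in the lottery returns $p$ at $\langle0,2p\rangle$, and hence at $\langle p,2p\rangle$ by (1). Agent $n$ cannot gain by switching between the reports $2p$ and $1$ in either direction. So the outputs at $\langle0,1\rangle$ and $\langle p,1\rangle$ both lie in $\{p\}\cup[3p,1]$. By (1), if the first output is $p$, so is the second.

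Let $\theta$ be the probability that the first output is not $p$. Since $\frac1p\ge\frac{3p}{1-2p}$, the expected envy ratios at the two profiles are at least
$$(1-\theta)\frac{1-p}p+\theta\frac{3p}{1-3p}\qquad\text{and}\qquad(1-\theta)\frac1p+\theta\frac{3p}{1-2p}.$$
The first expression increases in $\theta$, the second decreases, and both equal $\beta_0$ at $\theta=\pi$. So one of them is at least $\beta_0$.

**(Lower bound for all strategyproof mechanisms).** Take $p=\frac14$. A $1$-consistent mechanism returns $\frac14$ at $\langle0,\frac12\rangle$. Agent $n$ at $\frac12$ must not gain by reporting $1$, so $e=|y-\frac12|$ has expectation at least $\frac14$ at $\langle0,1\rangle$. The envy ratio there is $\frac{1+2e}{1-2e}$, which is convex and increasing in $e$. By Jensen's inequality, its expectation is at least $3$. ∎
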